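# Byzantine-Robust Federated Learning from Secure Sums: Optimal Rates and a Fourth-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the statistical rate of Byzantine-robust federated learning when the server sees only sums of validated messages over a large cohort. Suppose that the dimension is $d$, the gradient covariance is at most $\sigma^2I$, each client has $n$ samples, and an $\epsilon$ fraction of the clients is Byzantine. With sums of length $B$, the minimax error is
$$\frac{\sigma}{\sqrt n}\,\widetilde\Theta\big(\epsilon\tau+\sqrt{\epsilon\tau}\big),\qquad \tau=1+\frac{\sqrt d}{B^{1/4}}.$$
At constant $\epsilon$, sums of linear length cost a factor $d^{1/4}$, and no polynomial number of rounds removes it. A dimension-free rate needs nearly quadratic length. At quadratic length we attain the optimal error floor with breakdown point $1/2$.

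## 1 Introduction

A federated learning (FL) system must protect the model from malicious clients and the clients from a curious server. Robust aggregation does the first by comparing individual updates. Secure aggregation (Bonawitz et al., 2017) does the second by revealing only their sum.

Zhu et al. (2023) showed that a server with access to individual updates can reach the near-optimal rate $\widetilde O(\sigma\sqrt{\epsilon/n+d/(mn)})$ with $m$ clients. They also asked whether robustness and privacy can hold together, and proposed running secure aggregation inside about $2\epsilon m$ buckets. Each update is then hidden among only about $1/(2\epsilon)$ clients, and the breakdown point $1/2$ is no longer guaranteed.

Cryptographic systems offer another route. They sum over the whole cohort and require each client to prove that its message is *valid*, for example that its norm is bounded (Corrigan-Gibbs and Boneh, 2017; Lycklama et al., 2023; Bell et al., 2023). The usual defense in this setting is clipping, which loses a factor $\sqrt d$ at constant $\epsilon$. But the server is free to request other encodings, impose other checks, and adapt over many rounds. This leads to our question:

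> *What is the best statistical rate of Byzantine-robust FL when the server sees only validated sums over the whole cohort?*

**Our Contribution.** We answer this question up to logarithmic factors for large cohorts. Table 1 lists the resulting *error floors*, meaning the error that remains as $m$ grows.

- **A barrier that interaction does not remove** (Theorem 3.2). With sums of length $B$, the Byzantine fraction acts as if it were $\epsilon\tau$. The bound covers the entire training run and arbitrary encoders. It weakens only logarithmically with the number of rounds.
- **Matching protocols** (Theorem 3.1). We attain this rate across the range of $B$ and $\epsilon$. With $B=O(d^2)$ we obtain the near-optimal rate of Zhu et al., breakdown point $1/2$, and whole-cohort aggregation in one polynomial-time protocol.
- **Norm checks are not enough** (Theorem 3.3). If clients share an encoder and validation uses only Euclidean norm bounds and coordinate bounds, the factor $\sqrt d$ remains for messages of any polynomial length. Our protocols use a positive semidefiniteness check instead.

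| What the server sees in a round | Error floor, in units of $\sigma/\sqrt n$ |
|---|---|
| About $2\epsilon m$ bucket sums (Zhu et al., 2023; small $\epsilon$) | $\Theta(\sqrt\epsilon)$ |
| One sum of polynomial length, with a shared encoder and only norm and coordinate checks | $\widetilde\Omega(\epsilon\sqrt d)$ |
| One sum of length $d$ | $\widetilde\Theta(\epsilon d^{1/4}+\sqrt\epsilon\,d^{1/8})$ |
| One sum of length $B$ | $\widetilde\Theta(\epsilon\tau+\sqrt{\epsilon\tau})$ |
| One sum of length $3d^2$ | $O(\sqrt{\epsilon/(1-2\epsilon)})$ |

*Table 1: Error floors for a 1-strongly convex risk with polynomially many rounds.*

## 2 Preliminaries

**Notation.** The letters $C,c$ denote positive universal constants. Unless stated otherwise, $\|\cdot\|$ is the Euclidean or spectral norm. We write $\|y\|_N^2=y^\top Ny$ and $\gamma=\mathcal N(0,I_d)$. Tildes hide logarithmic factors.

**FL Pipeline.** Each of $m$ clients holds $n$ i.i.d. samples from $p^\star$. The population risk is $F(w)=\mathbb E f(w;z)$, and $F_i$ is the empirical risk of client $i$.

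A *secure-sum protocol* has $R$ rounds. In each round the server, using its coins and the earlier sums, announces for every client an encoder $\phi_i$ and a *validity set* containing the range of $\phi_i$. An encoder is any measurable function of the client's samples and private coins. This covers local steps, momentum, clipping and compression. The server learns the sum of the $m$ messages and nothing else. We treat two variants.

- *Real sums.* Messages lie in $\mathbb R^B$, arithmetic is exact, and validity sets are convex.
- *Modular sums.* Messages lie in a finite abelian group of order at most $2^B$, and validity sets are arbitrary.

If several sums are opened in one round, $B$ is their total length.

**Threat Model.** Let $0<\epsilon<1/2$. As in Zhu et al. (2023), an adversary with full knowledge of the system controls at most $\epsilon m$ clients in each round. It may replace their messages by any valid ones. Validation is *stateless*: it does not compare a message with the sender's earlier messages.

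**Defense objective.** The server outputs $\hat w$ and wants $\|\hat w-w^*\|$ to be small under the following assumptions.

**Assumption 1.** The risk $F$ is $L$-smooth and $\lambda$-strongly convex on $\mathbb R^d$. Its minimizer $w^*$ lies in a known convex compact set $\mathcal W$ of diameter $D$.

**Assumption 2.** For every $w\in\mathcal W$, the gradient $\nabla f(w;z)$ has mean $\nabla F(w)$ and covariance at most $\sigma^2I$.

## 3 Byzantine-Robust Protocols from Secure Sums

### 3.1 Description of the Main FL Protocol

A filter usually finds a suspicious direction in one pass and removes outliers along it in the next. Here the outliers can move between passes. Our subroutines therefore use a sum to certify the estimate computed from that same sum, on a large subspace, and then combine the certified parts.

> **Algorithm 1.** Fix $w^0\in\mathcal W$ and a cubic grid of side $\sigma/(L\sqrt{mnd})$. For $j=0,\dots,T-1$:
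> 1. Round $w^j$ to the grid, project onto $\mathcal W$, and broadcast the result $\tilde w^j$.
> 2. Estimate the mean of the gradients $\nabla F_i(\tilde w^j)$ by a secure-sum subroutine, obtaining $g^j$.
> 3. Set $w^{j+1}=\Pi_{\mathcal W}(w^j-g^j/L)$.

Appendix B defines three subroutines. **Spectral** sums first and second moments. **Blocks**$(s)$ runs Spectral on blocks of at most $s$ coordinates, one block after another. **Sketch**$(s)$ sums moments of $s$-dimensional projections.

### 3.2 Theoretical Analysis

**Theorem 3.1.** Under Assumptions 1 and 2, let
$$\eta=C\,\frac{d\ln(2d+mndLD/\sigma)+\ln(1/\delta)}{m},\qquad \bar\epsilon=\epsilon+\eta,$$
and suppose that $\eta\le c$ and $\bar\epsilon<1/2$. With probability at least $1-\delta$, Algorithm 1 with real sums satisfies
$$\|w^T-w^*\|\le\Big(1-\frac{\lambda}{L+\lambda}\Big)^TD+\frac{C\sigma\,\Delta}{\lambda\sqrt{n(1-2\bar\epsilon)}}.$$
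Here $\Delta$ and the costs are as follows, with $1\le s\le d$, $\tau_s=\sqrt{d/s}$ and $M=2+LD\sqrt n/\sigma$.

| Subroutine | $\Delta$ | Length | Rounds per step |
|---|---|---|---|
| Spectral | $\sqrt{\bar\epsilon}$ | $3d^2$ | $O(\ln(2d)\ln M)$ |
| Blocks$(s)$ | $\tau_s\sqrt{\bar\epsilon}$ | $3s^2$ | $O(\tau_s^2\ln(2d)\ln M)$ |
| Sketch$(s)$ | $(\bar\epsilon\tau_s+\sqrt{\bar\epsilon\tau_s})\ln(2/\bar\epsilon)\sqrt{\ln(2\tau_s)}$ | $3s^2$ | $\mathrm{poly}(d/\bar\epsilon)\ln M$ |

The same holds for modular sums with logarithmically many bits per coordinate.

The proof is in Appendix D. Taking $s\approx\min(d,\sqrt{B/3})$ gives $\tau_s\asymp\tau$.

### 3.3 Matching Lower Bounds

For the lower bounds, take $f(w;z)=\frac12\|w-z\|^2$ and let $\mathcal W$ be the ball of radius $\sigma\sqrt{d/n}$ about the origin. Then $L=\lambda=1$ and $w^*=\mathbb Ez$. Put $\Lambda=\ln(2BR/\epsilon)$.

**Theorem 3.2.** Suppose that $m\ge C(B+\ln R)/\epsilon^2$ for real sums, or $m\ge C(B^4+\ln R)/\epsilon^3$ for modular sums. For every secure-sum protocol there are a distribution satisfying Assumptions 1 and 2 and an adversary such that, with probability at least $0.9$,
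$$\|\hat w-w^*\|\ge\frac{c\,\sigma}{\Lambda\sqrt n}\big(\epsilon\tau+\sqrt{\epsilon\tau}\big),\qquad \tau=1+\frac{\sqrt d}{B^{1/4}}.$$

The proof is in Appendix C. The honest data are Gaussian with a random mean. The Byzantine clients imitate a Gaussian shifted the opposite way, which cancels the first-order effect of the mean on any sum. The second-order effect is spread over about $d^2$ statistics, of which the sum sees only $B$. The visible part is small enough to be cancelled exactly, so the server begins every round with no information.

Theorems 3.1 and 3.2 match once $m$ is also large enough that $\eta\le\epsilon$. At constant $\epsilon$, even Blocks is optimal up to logarithms. Thus splitting the coordinates into groups, which Zhu et al. used to save computation, is essentially the best possible use of a short secure sum. Some condition on $m$ is necessary: with $B=m$, each client could write its whole data set into a real coordinate of its own.

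The barrier also holds against a much weaker adversary, and it depends on how much of a message a single check can read. A *check of width $b$* is a constraint $Ay\in K$ with $K$ convex and $A$ linear of rank at most $b$. A *norm check* is a constraint $\|Ay-y_0\|\le1$ with $A$ of any rank.

**Theorem 3.3.** Consider real sums where, in each round, all clients share one encoder and one bounded validity set. Suppose that this set is an intersection of at most $B$ checks, each a norm check or a check of width $b\ge1$. Let $m\ge CR^2B^6/\epsilon^2$. For some distribution satisfying Assumptions 1 and 2, a fixed set of $\lfloor\epsilon m\rfloor$ clients forces
$$\|\hat w-w^*\|\ge\frac{c\,\sigma}{\Lambda\sqrt n}\cdot\frac{\epsilon\sqrt d}{b^{1/4}}$$
with probability at least $0.9$. These clients know only $p^\star$ and the server's announcements.

The proof is in Appendix E. Norm bounds and coordinate bounds are the case $b=1$.

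## 4 Conclusion

Whole-cohort secure aggregation is compatible with optimal Byzantine robustness, but under stateless validation this takes sums of nearly quadratic length. Our lower bounds do not cover general multiparty computation, or commitments that bind a client to one input across rounds. Two questions remain. Does the modular lower bound hold when $m$ is nearly linear in $B$? Can the dependence of Sketch on $\epsilon$ be attained with the round count of Blocks?

## A Related Work

**Comparison with Pillutla et al. (2022) and Diakonikolas et al. (2022).** The first paper computes a geometric median by repeated secure averaging. It explicitly excludes clients that change their inputs between those averages. The second obtains dimension-free error with nearly linear memory when the contaminated distribution is fixed in advance. Our adversary reacts to each announcement, and the lower bounds rely on this.

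**Comparison with communication lower bounds.** Chen et al. (2022) study secure aggregation over finite groups without Byzantine clients. Cheu et al. (2021) and Acharya et al. (2021) show that local privacy or short messages amplify manipulation. Their server sees every message, so the communication penalty vanishes once a message can hold a sample. Ours persists up to length $d^2$. Choudhary et al. (2024) attack the particular blockwise implementation of Zhu et al.

**Techniques.** Sketch uses the dimension halving of Lai et al. (2016). Spectral uses matrix multiplicative weights, which Dong et al. (2019) applied to filtering. Its error $\sqrt{\epsilon/(1-2\epsilon)}$ is the optimal order that Chen et al. (2025) attained by sum-of-squares with full access to the data. Cancelling low-degree terms and answering as under a null distribution follows the statistical query method of Diakonikolas et al. (2017). Our treatment of finite groups adapts Bogolyubov's argument and dissociated sets (Tao and Vu, 2006). Hosseini et al. (2019) use related Fourier reasoning for sketches.

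## B Robust Estimation Subroutines

In this appendix the clients hold fixed vectors $x_1,\dots,x_m\in\mathbb R^d$ with mean $\mu$ and empirical covariance at most $I$. A bound $M\ge\max(2,\|\mu\|)$ is known. Put $\kappa=(1-2\epsilon)^{-1/2}$.

### B.1 Algorithm Descriptions

**Centering.** For each vector $u$ of a given orthonormal basis, bisect $[-M,M]$ for $\lceil\log_22M\rceil$ steps. Each step follows the majority of the votes $\mathbf 1\{\langle u,x_i\rangle>\text{midpoint}\}$, which are validated to lie in $[0,1]$. The final midpoints are the coordinates of a center $\mathbf c$. Votes for different $u$ share a round as far as the length allows.

**Moment round $(N,\ell)$.** Here $N\succ0$. A client either abstains by sending zero, or *reports* a vector $y$ with $\|y\|_N\le\ell$ by sending $(1,y,yy^\top)$. The validity set is
$$\Big\{(a,y,S):\begin{pmatrix}a&y^\top\\y&S\end{pmatrix}\succeq0,\quad a\le1,\quad \operatorname{tr}(NS)\le\ell^2a\Big\}.$$
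Every valid message lists the moments of a measure of mass at most one under which $\|y\|_N$ has mean square at most $\ell^2$.

> **Spectral.** Let $\ell=6\kappa+4/\sqrt\epsilon$ and $\lambda_0=8+40\epsilon\ell^2$. For $t=1,\dots,T_0=\lceil4\ln2d\rceil$:
> 1. Let $N_t\propto\exp\big(\sum_{j<t}(I-\Pi_j)\big)$ have trace one. Compute a center $\mathbf c_t$ in its eigenbasis.
> 2. Run a moment round $(N_t,\ell)$. Client $i$ reports $x_i-\mathbf c_t$ if $\|x_i-\mathbf c_t\|_{N_t}\le\ell$.
> 3. Compute the mean $\hat\mu_t$ and covariance $\hat\Sigma_t$ of the reports. Let $\Pi_t$ project onto the eigenspaces of $\hat\Sigma_t$ with eigenvalue at most $10\lambda_0$.
>
> Return $(\sum_t\Pi_t)^{-1}\sum_t\Pi_t(\mathbf c_t+\hat\mu_t)$.

Sketch needs a public list of $s\times k$ matrices for each dimension $k$ with $s<k\le d$. Draw $G$ so that the rows of $\sqrt s\,G$ are independent and uniform on the sphere of radius $\sqrt k$. For unit vectors $u,y$, put
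$$\xi(u,y)=\sqrt s\,\langle u,(G^\top G-I)y\rangle.$$
This is a normalized sum of $s$ independent centered variables of bounded subexponential norm. Its variance is $a_k+b_k\langle u,y\rangle^2$, where $a_k=\frac k{k+2}$ and $b_k=\frac{k-2}{k+2}$. Bernstein's inequality gives $\mathbb E(\xi^2-\omega^2)_+\le\epsilon/2$ for $\omega=C\ln(2/\epsilon)\ge1$.

The function $\xi$ and its Lipschitz constant in $(u,y)$ are bounded by $\mathrm{poly}(d)$. By Hoeffding's inequality and a net, $T_1=\mathrm{poly}(d/\epsilon)$ independent draws $G_t$ satisfy, with high probability and for all unit $u,y$,
$$|\operatorname{avg}_t\xi_t|\le\epsilon,\qquad |\operatorname{avg}_t\xi_t^2-a_k-b_k\langle u,y\rangle^2|\le\epsilon,\qquad \operatorname{avg}_t(\xi_t^2-\omega^2)_+\le\epsilon.\tag{1}$$
Fix such a list.

> **Sketch$(s)$.** Start with all of $\mathbb R^d$. Project the inputs onto the current subspace, identified with $\mathbb R^k$. If $k\le s$, run Spectral. Otherwise:
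> 1. Compute a center $\mathbf c$. Put $y_i=x_i-\mathbf c$, $\varrho=6\kappa+(\epsilon\tau_s)^{-1/2}$ and $\nu=\varrho\sqrt{k/s}$.
> 2. For $t\le T_1$, run a moment round $(G_tG_t^\top,\,3\omega\nu\sqrt k)$. Client $i$ reports $G_ty_i$ if $\|y_i\|\le\varrho\sqrt k$ and $\|G_t^\top G_ty_i\|\le3\omega\nu\sqrt k$.
> 3. Map the moments of round $t$ through $G_t^\top$ and pool all rounds. Let $\hat\mu,\hat\Sigma$ be the resulting mean and covariance.
> 4. Let $\Pi$ project onto the $\lceil k/2\rceil$ lowest eigendirections of $\hat\Sigma$. Accept $\Pi(\mathbf c+\hat\mu)$ and recurse on the orthogonal complement.

### B.2 Guarantees

We use an elementary fact. Deleting mass $\beta$ from a distribution with covariance at most $I$ and renormalizing moves its mean by at most $\sqrt{\beta/(1-\beta)}$. It leaves covariance at most $I/(1-\beta)$.

**Lemma B.1.** Suppose that the reports form a measure $H+H'$, where $H$ has mass at least $1/8$ and $H'$ has mass at most $\epsilon$. Suppose that $\|y\|_N$ has mean square at most $\ell^2$ under each. Then, for some $w\in[0,1)$ and $Z\succeq0$, the mean and covariance of the reports satisfy
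$$\hat\Sigma=(1-w)\Sigma_H+Z,\qquad(\hat\mu-\mu_H)(\hat\mu-\mu_H)^\top\preceq8\epsilon Z,\qquad\operatorname{tr}(NZ)\le40\epsilon\ell^2.$$

*Proof.* Let $w$ be the share of $H'$ in the total mass, so $w/(1-w)\le8\epsilon$. With $h=\mu_{H'}-\mu_H$ we have $\hat\mu-\mu_H=wh$ and $Z=w\Sigma_{H'}+w(1-w)hh^\top$. Finally, $\|h\|_N\le2\ell$. ∎

**Theorem B.2.** Against every adversary, Spectral has error at most $C\kappa\sqrt\epsilon$ and Blocks$(s)$ has error at most $C\kappa\tau_s\sqrt\epsilon$. The error of Sketch$(s)$ is at most $C\kappa\omega\sqrt{\ln(2\tau_s)}\,(\epsilon\tau_s+\sqrt{\epsilon\tau_s})$.

*Proof.* **Centering.** By Chebyshev's inequality, fewer than $(1/2-\epsilon)m$ clients have $|\langle u,x_i-\mu\rangle|\ge2\kappa$. A vote is therefore correct whenever the midpoint is at least $2\kappa$ from $\langle u,\mu\rangle$. Hence each coordinate of $\mathbf c$ has error at most $3\kappa$.

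**Spectral.** Since $\operatorname{tr}N_t=1$, we have $\|\mathbf c_t-\mu\|_{N_t}\le3\kappa\le\ell/2$. By Markov's inequality, at most a fraction $4/\ell^2\le\epsilon/4$ of the true inputs abstain. The honest reports thus omit mass at most $5\epsilon/4\le5/8$.

Lemma B.1 and the elementary fact give $\operatorname{tr}(N_t\hat\Sigma_t)\le\lambda_0\le C\kappa^2$. Since $Z\preceq\hat\Sigma_t$, it follows that
$$\operatorname{tr}\big(N_t(I-\Pi_t)\big)\le\tfrac1{10},\qquad\|\Pi_t(\mathbf c_t+\hat\mu_t-\mu)\|\le C\kappa\sqrt\epsilon.$$
By the Golden–Thompson inequality, each step multiplies $\operatorname{tr}\exp\sum_j(I-\Pi_j)$ by at most $1+(e-1)/10$. Therefore
$$\Big\|\sum_t(I-\Pi_t)\Big\|\le\ln d+0.18\,T_0\le T_0/2.$$
So $\sum_t\Pi_t\succeq(T_0/2)I$, and the output has error at most $2C\kappa\sqrt\epsilon$.

**Blocks.** Squared errors add over the $\lceil d/s\rceil$ blocks.

**Sketch.** Consider one level of the recursion. Let $H_0$ be uniform on the pairs $(i,t)$ with $\|y_i\|\le\varrho\sqrt k$. This excludes mass at most $4/\varrho^2\le1/9$. Under $H_0$,
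$$\|\mathbb Ey-(\mu-\mathbf c)\|\le C/\varrho,\qquad\operatorname{Cov}(y)\preceq2I,\qquad\mathbb E\|y\|^2\le C\kappa^2k.$$
An honest pooled report is $y+\psi$, where $\psi=(G_t^\top G_t-I)y$. Fix a unit vector $u$, and put $Y=\langle u,y-\mathbb Ey\rangle$ and $W=\langle u,\psi\rangle$. Since $\|y\|/\sqrt s\le\nu$, (1) gives
$$|\mathbb E[W\mid i]|\le\epsilon\nu,\qquad|\mathbb EW^2-a-u^\top Eu|\le\epsilon\nu^2,\qquad\mathbb E[hW^2]\le3\epsilon\omega^2\nu^2.\tag{2}$$
Here $a=a_k\mathbb E\|y\|^2/s$ and $E=b_k\mathbb E[yy^\top]/s\succeq0$, and $h$ is any $[0,1]$-valued function with mean at most $2\epsilon$.

The quantity $s\|\psi\|^2/(k\|y\|^2)$ is the average of $\xi_t(e_j,y/\|y\|)^2$ over the coordinate vectors $e_j$. The second test in step 2 can fail only if this quantity exceeds $4\omega^2$. By (1) and Jensen's inequality, that has $H_0$-probability at most $\epsilon/3$.

The measure $H$ of surviving honest reports is thus obtained from $H_0$ by deleting mass at most $9\epsilon/8+\epsilon/3\le3/4$. Among all $mT_1$ pairs it has mass at least $1/8$. Apply (2) with $h$ the indicator of deletion. Cauchy–Schwarz gives
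$$|\mathbb E_HY|\le C\sqrt\epsilon,\qquad\mathbb E_HY^2\le C,\qquad|\mathbb E_HW|\le C\epsilon\omega\nu,$$
$$|\mathbb E_HYW|\le C\sqrt\epsilon\,\omega\nu,\qquad|\mathbb E_HW^2-\mathbb EW^2|\le C\epsilon\omega^2\nu^2.$$
Hence $\|\Sigma_H-aI-E\|\le\delta_0:=C(1+\epsilon\omega^2\nu^2)$.

Now apply Lemma B.1 with $N=I$ and $\ell=3\omega\nu\sqrt k$. The matrix $\Gamma=\hat\Sigma-(1-w)(a-\delta_0)I$ satisfies
$$\Gamma\succeq Z\succeq0,\qquad\operatorname{tr}\Gamma\le2k\delta_0+\operatorname{tr}E+\operatorname{tr}Z\le Ck(\delta_0+\kappa^2).$$
It has the same ordered eigenvectors as $\hat\Sigma$, so $\|\Pi\Gamma\Pi\|\le2\operatorname{tr}\Gamma/k$. This gives $\|\Pi(\hat\mu-\mu_H)\|^2\le C\epsilon(\delta_0+\kappa^2)$. Using $\nu\le\varrho\tau_s$,
$$\|\Pi(\mathbf c+\hat\mu-\mu)\|\le C\big(1/\varrho+\kappa\sqrt\epsilon+\epsilon\omega\nu\big)\le C\kappa\omega\big(\epsilon\tau_s+\sqrt{\epsilon\tau_s}\big).$$
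There are $O(\ln(2\tau_s))$ levels, and their errors are orthogonal. ∎

**Modular sums.** All encoder outputs have entries bounded by $\mathrm{poly}(d,\kappa,1/\epsilon)$, since $N_t\succeq e^{-T_0}I/d$. Round them to fixed point with $O(\ln(md\kappa/\epsilon))$ bits, leaving room to prevent wraparound. Take the validity set to be the range of the rounded encoder. This perturbs $\hat\mu$ by at most $\sqrt\epsilon$ and $\hat\Sigma$ by at most one in norm. After adding $I$ to $\hat\Sigma$, the proof applies with larger constants.

## C Lower Bound

Put $\alpha=\epsilon/16$ and $\zeta=(\alpha/e)^2$. We use without comment that the mean of a bounded random vector in a finite-dimensional convex set lies in that set.

### C.1 Three Lemmas

For $v\in\mathbb R^d$ and $|\rho|<1$, let $P_{\rho,v}=\mathcal N(\rho v,(1-\rho^2)I)$. If $g^{=k}$ denotes the degree-$k$ Hermite component of $g\in L^2(\gamma)$, then
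$$\mathbb E_{P_{\rho,v}}g=T_\rho g(v)=\sum_k\rho^kg^{=k}(v).$$
Gaussian hypercontractivity (O'Donnell, 2014, Chapter 11) states that $\|T_\rho g\|_{L^q}\le\|g\|_{L^p}$ whenever $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$.

**Lemma C.1 (Higher-order terms).** Let $q\ge2$, $\ell\ge e$, $b\ge1$ and $\rho_*=1/(40\,b^{1/4}\sqrt{q\ln\ell})$. Let $\Psi$ map $\mathbb R^d$ to a finite-dimensional space with norm $\|\cdot\|_\diamond$. Assume one of the following:

1. The space has dimension at most $b$, $\|\Psi\|_\diamond\le\ell$, and $\mathbb E_\gamma|a(\Psi)|\le1$ for every linear functional $a$ of norm at most one.
2. The norm is Euclidean and $\mathbb E_\gamma\|\Psi\|_\diamond^2\le1$.

Then, with probability at least $1-e^{-q}$ over $v\sim\gamma$,
$$\sum_{k\ge2}\rho_*^k\,\|\Psi^{=k}(v)\|_\diamond\le\frac1{100}.$$

*Proof.* For functions $h_j$ of pure Hermite degree $k$, Minkowski's inequality and hypercontractivity give
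$$\Big\|\big(\textstyle\sum_jh_j^2\big)^{1/2}\Big\|_{L^q}\le q^{k/2}\big(\textstyle\sum_j\|h_j\|_{L^2}^2\big)^{1/2}.\tag{3}$$
In case 1, let $g=a(\Psi)$ with $a$ of norm at most one, and let $p=1+1/\ln\ell$. Then $\mathbb E|g|^p\le\ell^{p-1}=e$. Hypercontractivity from $L^p$ to $L^2$ gives $\|g^{=k}\|_{L^2}\le e(\ln\ell)^{k/2}$.

As $a$ varies, $g^{=k}$ stays in a space of dimension at most $b$. Let $(h_j)$ be an orthonormal basis of that space. By Cauchy–Schwarz,
$$\|\Psi^{=k}(v)\|_\diamond\le e(\ln\ell)^{k/2}\big(\textstyle\sum_jh_j(v)^2\big)^{1/2}.$$
By (3), the $L^q$ norm of the left side is at most $e\sqrt b\,(q\ln\ell)^{k/2}$. In case 2 the same bound follows directly from (3).

The series in the statement therefore has $L^q$ norm at most $e\sqrt b\sum_{k\ge2}(40b^{1/4})^{-k}<1/(100e)$. Markov's inequality finishes the proof. ∎

The next lemma lets the adversary corrupt clients fractionally and compute in a real vector space.

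**Lemma C.2 (Linearization).** Let $m$ be as in Theorem 3.2. Consider one round in which client $i$ sends $\phi_i(x_i)$, with $x_i\in\mathbb R^d$. There exist

- sets $\mathcal S_i$ of *tame* inputs, with $\gamma(\mathcal S_i)>0$ and $\sum_i\gamma(\mathcal S_i^c)\le\zeta m/2$;
- bounded maps $\theta_i:\mathcal S_i\to\mathbb R^B$, whose ranges have convex hulls $K_i$;
- a map $\mathsf s$ from $\mathbb R^B$ to the message space,

with the following property. Suppose that
$$t=\sum_i\big[(1-w_i)\theta_i(x_i)+w_ik_i\big],\qquad k_i\in K_i,\quad w_i\in[0,1],\quad\sum_iw_i\le\epsilon m/2,\tag{4}$$
where $w_i=1$ whenever $x_i$ is not tame. Then the adversary can make the sum equal $\mathsf s(t)$.

*Proof.* The Shapley–Folkman lemma says that a point in a sum of convex hulls in $\mathbb R^{B+1}$ has a representation in which all but $B+1$ summands lie in the original sets. Apply it to the sets $\{(\theta_i(x),\mathbf 1\{x\ne x_i\}):x\in\mathcal S_i\}$. Then (4) gives a representation of $t$ in which at most $B+1$ clients contribute a mixture in $K_i$. Each other client uses a single tame input, and at most $\epsilon m/2$ of these inputs differ from the true ones.

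**Real sums.** Let $\theta_i=\phi_i$, restricted to a set of sufficiently large measure on which it is bounded, and let $\mathsf s(t)=t$. Mixtures are valid by convexity, so the representation is an attack.

**Modular sums.** We use a few characters as real coordinates and a reserve of clients to absorb rounding errors.

*Real coordinates.* Let $\mathbb G$ be the group. For a character $\chi$, put
$$\delta_i(\chi)=1-|\mathbb E_\gamma\chi(\phi_i)|,\qquad \Gamma=\Big\{\chi:\sum_i\delta_i(\chi)\le1024B/\epsilon\Big\}.$$
Choose a maximal family $\chi_1,\dots,\chi_k\in\Gamma$ whose $2^k$ subset products are distinct. Then $k\le B$. By maximality, every $\chi\in\Gamma$ is a product of the $\chi_j$ with exponents in $\{0,\pm1\}$.

Write $\chi_j(\phi_i(x))=\omega_{ij}\exp(\mathrm i\,\theta_{ij}(x))$, where $\omega_{ij}$ is a phase of $\mathbb E_\gamma\chi_j(\phi_i)$ and $|\theta_{ij}|\le\pi$. Let $\theta_i=(\theta_{ij})_{j\le k}$. Since
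$$\delta_i(\chi_j)=\mathbb E_\gamma(1-\cos\theta_{ij})\ge2\pi^{-2}\,\mathbb E_\gamma\theta_{ij}^2,$$
we have $\sum_i\mathbb E_\gamma\|\theta_i\|^2\le CB^2/\epsilon$. Call $x$ tame for client $i$ if $\|\theta_i(x)\|\le\alpha_0/(4B)$, where $\alpha_0$ is the universal constant chosen below. Markov's inequality gives $\sum_i\gamma(\mathcal S_i^c)\le CB^4/\epsilon\le\zeta m/2$.

*The reserve.* Select each client independently with probability $\epsilon/32$. For $\chi\notin\Gamma$, the selected $\delta_i(\chi)$ sum to at least $16B$, except with probability $e^{-4B}$, by Chernoff's bound. By a union bound and Markov's inequality, some set of at most $\epsilon m/8$ clients has this property for every $\chi\notin\Gamma$.

Add the clients with $\gamma(\mathcal S_i)=0$ and call the result $\mathcal I$. Then $|\mathcal I|\le\epsilon m/4$. For $i\in\mathcal I$, redefine $\mathcal S_i=\mathbb R^d$ and $\theta_i=0$.

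Let $\pi_0$ be the mass function of $\sum_{i\in\mathcal I}\phi_i(X_i)$ for independent $X_i\sim\gamma$, and let $g_0$ maximize it. We claim that
$$|\arg\chi(z)|\le\alpha_0\ \text{ for all }\chi\in\Gamma\quad\Longrightarrow\quad\pi_0(g_0+z)>0.\tag{5}$$
For small $\alpha_0$ there are coefficients with $\sum_{l\in\mathbb Z}|c_l|\le1/2$ and $\sum_lc_le^{\mathrm il\vartheta}=e^{\mathrm i\vartheta}-1$ for $|\vartheta|\le\alpha_0$. To see this, multiply $e^{\mathrm i\vartheta}-1$ by the trapezoid that equals one on $[-\alpha_0,\alpha_0]$ and vanishes outside $[-2\alpha_0,2\alpha_0]$. The product and its derivative have $L^2$ norm $O(\sqrt{\alpha_0})$. By Cauchy–Schwarz, its Fourier coefficients have $\ell_1$ norm $O(\sqrt{\alpha_0})$.

Let $\pi_\Gamma$ be the part of the Fourier expansion of $\pi_0$ supported on $\Gamma$. Since $\pi_0(g_0)\ge2^{-B}$, we have $|\pi_0-\pi_\Gamma|\le e^{-16B}\le\pi_0(g_0)/100$ everywhere. For $z$ as in (5),
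$$|\pi_\Gamma(g_0+z)-\pi_\Gamma(g_0)|=\Big|\sum_lc_l\,\pi_\Gamma(g_0+lz)\Big|\le0.51\,\pi_0(g_0).$$
This proves (5).

*The attack.* Call a tuple $(x_i')_{i\notin\mathcal I}$ *close to $t$* if $\|\sum_{i\notin\mathcal I}\theta_i(x_i')-t\|_1\le\alpha_0/2$. When such a tuple exists, fix one, $x^t$, and define
$$\mathsf s(t)=g_0+\sum_{i\notin\mathcal I}\phi_i(x_i^t).$$
For any tuple $x'$ close to $t$, the element $z=\sum_{i\notin\mathcal I}(\phi_i(x_i^t)-\phi_i(x_i'))$ has $\sum_j|\arg\chi_j(z)|\le\alpha_0$. It therefore meets the hypothesis of (5). So the reserve has valid messages summing to $g_0+z$, which makes the total $\mathsf s(t)$.

It remains to find a tuple close to $t$ with few changes. In the Shapley–Folkman representation, sample an input independently from each of the at most $B+1$ mixtures. The expected squared error is at most $(B+1)\alpha_0^2/(16B^2)$, so some outcome has $\ell_1$ error at most $\alpha_0/2$. In all, at most $\epsilon m/2+B+1+|\mathcal I|\le\epsilon m$ clients are corrupted. ∎

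The last lemma removes sampling noise. Let $\Psi_i$ be bounded maps into convex sets $K_i\subset\mathbb R^B$. For $t\in\sum_iK_i$, define
$$\operatorname{cost}(x,t)=\inf\Big\{\sum_iw_i:\ t=\sum_i[(1-w_i)\Psi_i(x_i)+w_ik_i],\ k_i\in K_i,\ w_i\in[0,1]\Big\}.$$
The cost is convex in $t$, is at most $m$, and changes by at most one when one $x_i$ changes.

**Lemma C.3 (Sampling noise).** If the $X_i$ are independent, then with probability at least $1-e^{-q}$,
$$\operatorname{cost}\Big(X,\sum_i\mathbb E\Psi_i(X_i)\Big)\le C\sqrt{m(B+q)}.$$

*Proof.* Let $X'$ be an independent copy of $X$. Put $h_i=\Psi_i(X_i')-\Psi_i(X_i)$ and
$$W=\sup_{a\in\mathbb R^B,\,u>0}\Big(\#\{i:\langle a,h_i\rangle>u\}-\#\{i:\langle a,h_i\rangle<-u\}\Big).$$
The $h_i$ are independent and symmetric, and halfspaces have VC dimension $B+1$. The Rademacher bound for VC classes gives $\mathbb EW\le C\sqrt{mB}$. For every $a$,
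$$\sum_i\langle a,h_i\rangle\le\int_0^\infty\min\big(W,\#\{i:\langle a,h_i\rangle>u\}\big)\,du=\max_{w\in[0,1]^m,\ \sum w_i\le W}\ \sum_iw_i\langle a,h_i\rangle.$$
By convex separation, $\sum_ih_i=\sum_iw_ih_i$ for one such $w$. This says that $\operatorname{cost}(X,\sum_i\Psi_i(X_i'))\le W$. Averaging over $X'$ and using convexity bounds the expected cost in the statement by $\mathbb EW$. McDiarmid's inequality gives the tail bound. ∎

### C.2 Gaussian Inputs

**Proposition C.4.** Let $m$ be as in Theorem 3.2, and let $0<\beta\le c_1\epsilon/(B^{1/4}\Lambda)$ for a small constant $c_1\le1/10$. Draw $v\sim\gamma$ and give the clients independent inputs from $\mathcal N(\beta v,I)$. For every deterministic protocol, there is one fixed sequence of sums that the adversary can force with probability at least $0.99$.

*Proof.* After rescaling, the inputs have law $P=P_{\rho,v}$ with $\rho=\beta/\sqrt{1+\beta^2}$. Put $q=\ln(400R)$. It suffices to find, for any fixed encoders, one sum that can be forced with probability at least $1-4e^{-q}$. These sums define a transcript recursively, and a union bound applies along that transcript.

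**A norm for the adversary's reach.** Apply Lemma C.2. Translate each $\theta_i$ to have mean zero on $\mathcal S_i$ under $\gamma$, adjusting $\mathsf s$ accordingly, and extend it by zero. Then $0\in K_i$ and $\mathbb E_\gamma\theta_i=0$. Define
$$N(a)=\frac1m\sum_i\mathbb E_\gamma|\langle a,\theta_i\rangle|,\qquad\|y\|_\diamond=\sup_{N(a)\le1}\langle a,y\rangle.$$
The latter is a norm on the orthogonal complement of $\ker N$ and is infinite elsewhere.

If $\|y\|_\diamond\le1/2$, the Hahn–Banach theorem in $L^1$ gives functions $|h_i|\le1/2$ with $my=\sum_i\mathbb E_\gamma[h_i\theta_i]$. Each term equals $\mathbb E_\gamma[(h_i+\frac12)\theta_i]$, which lies in $K_i$. Thus
$$\|y\|_\diamond\le1/2\quad\Longrightarrow\quad my\in\textstyle\sum_iK_i.\tag{6}$$

**Truncation.** By Auerbach's lemma there are at most $B$ vectors $a_j$ with $N(a_j)=1$ such that $\|y\|_\diamond\le\sum_j|\langle a_j,y\rangle|$ whenever the left side is finite. So $\frac1m\sum_i\mathbb E_\gamma\|\theta_i\|_\diamond\le B$.

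Let $\ell=2B/\zeta$. Call $x$ *exceptional* for client $i$ if it is not tame or if $\|\theta_i(x)\|_\diamond>\ell$. Let $E(x)$ be the fraction of clients for which $x$ is exceptional, so that $\mathbb E_\gamma E\le\zeta$. Let $\Psi_i$ be $\theta_i$ set to zero on exceptional inputs, and put $\Psi=\frac1m\sum_i\Psi_i$. Then $\Psi$ satisfies case 1 of Lemma C.1 with $b=B$.

**Cancellation.** Both $q$ and $\ln\ell$ are $O(\Lambda)$, so $\rho\le\alpha\rho_*$ when $c_1$ is small. Put $\rho'=(1-\alpha)\rho/\alpha\in[\rho,\rho_*]$ and $Q=P_{-\rho',v}$. The terms of degrees zero and one cancel in
$$r:=\mathbb E_\gamma\Psi-(1-\alpha)\mathbb E_P\Psi-\alpha\,\mathbb E_Q\Psi=-\sum_{k\ge2}\big[(1-\alpha)\rho^k+\alpha(-\rho')^k\big]\Psi^{=k}(v).$$
Each bracket has absolute value at most $2\alpha\rho_*^k$. The following four statements hold together with probability at least $1-4e^{-q}$.

1. We have $\|r\|_\diamond\le\alpha/2$, by Lemma C.1.
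2. We have $\mathbb E_PE\le\alpha$. Indeed $\rho^2\le1/q$, so $\|T_\rho E\|_{L^q}\le\|E\|_{L^2}\le\alpha/e$, and Markov's inequality applies.
3. At most $2\alpha m$ clients have exceptional inputs, by item 2 and Hoeffding's inequality.
4. We have $\operatorname{cost}(X,m\mathbb E_P\Psi)\le\alpha m$, by Lemma C.3.

Consider the target
$$t=\frac{m\,\mathbb E_\gamma\Psi}{1+\alpha}=\frac{1-\alpha}{1+\alpha}\,m\mathbb E_P\Psi+\frac{\alpha}{1+\alpha}\,m\mathbb E_Q\Psi+\frac{\alpha}{1+\alpha}\cdot\frac{mr}{\alpha}.$$
It depends on neither $v$ nor the inputs. The point $m\mathbb E_Q\Psi$ lies in $\sum_iK_i$, and so does $mr/\alpha$ by (6). Convexity gives $\operatorname{cost}(X,t)\le3\alpha m$.

Setting $w_i=1$ for the clients with exceptional inputs adds at most $2\alpha m$. Since $5\alpha<\epsilon/2$, we obtain a representation (4). The adversary can therefore force $\mathsf s(t)$. ∎

### C.3 Proof of Theorem 3.2

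Draw $v\sim\gamma$. With probability at least $0.99$ we have $\|v\|\le10\sqrt d$. For every fixed $u$, Anderson's inequality and the chi-square Chernoff bound give
$$\Pr\big(\|v-u\|\le\sqrt d/100\big)\le0.02.\tag{7}$$
We give three instances. In each, $w^*$ is a fixed multiple of $v$, and the assumptions hold when $\|v\|\le10\sqrt d$. In each, with probability at least $0.98$, the adversary makes the output equal a vector that is independent of $v$. Then (7) and averaging over $v$ give one distribution on which the stated error occurs with probability at least $0.9$.

Let $p_0=c_1\epsilon\sqrt d/(B^{1/4}\Lambda)$.

**Instance 1.** Let $z\sim\mathcal N(\sigma\beta v/\sqrt n,\sigma^2I)$ with $\beta=p_0/\sqrt d$. Condition on all coins and on the deviations of each client's samples from their average. These are independent of $v$ and of the averages. What remains is a deterministic protocol on the rescaled averages, which have law $\mathcal N(\beta v,I)$. Proposition C.4 gives error at least $c\sigma p_0/\sqrt n$.

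**Instance 2.** Suppose that $\epsilon\le p_0\le1/2$. Put $p=p_0$, $J=\lceil\log_2(4/\epsilon)\rceil$ and $\beta=1/(10\sqrt d)$. A sample is zero with probability $1-p/n$. Otherwise it is *active* and has law
$$\frac\sigma2\sqrt{\frac np}\;\mathcal N\big(\beta v/\sqrt J,\ I\big).$$
When $\|v\|\le10\sqrt d$, the covariance is at most $\sigma^2I$. The mean is $\frac\sigma2\sqrt{p/(nJ)}\,\beta v$.

A client has more than $J$ active samples with probability at most $p^{J+1}\le\epsilon/8$. With probability at least $0.99$, there are at most $\epsilon m/2$ such clients, and the number $m'$ of clients with between $1$ and $J$ active samples lies in $[pm/2,2pm]$. The adversary makes the former act as if all their samples were zero.

Give each of the latter extra independent active samples, unused by its encoders, so that it has exactly $J$. Their normalized sum has law $\mathcal N(\beta v,I)$. Condition on the activity pattern, the coins, and the deviations of these samples from their averages. All other clients now add a known constant to each sum.

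The remaining budget corrupts a fraction $\epsilon'=\epsilon/(4p)\in[\epsilon/2,1/4]$ of the $m'$ clients. We have $m'\epsilon'^j\ge m\epsilon^j/32$ for $j=2,3$. With these parameters, and a larger constant in the condition on $m$, Proposition C.4 allows every $\beta\le1/(8\sqrt d)$. The error is thus at least $c\sigma\sqrt{p_0/(nJ)}$.

**Instance 3.** Use the same law with $p=\epsilon/2$ and $J=1$. With probability at least $0.99$, at most $\epsilon m$ clients have an active sample. The adversary replaces all their data by zeros, as in the lower bound of Zhu et al. (2023). The error is at least $c\sigma\sqrt{\epsilon/n}$.

The largest applicable bound is at least a constant multiple of
$$\frac\sigma{\sqrt n}\big(p_0+\sqrt{p_0/J}+\sqrt\epsilon\big),$$
with $J$ as in Instance 2. Since $J\le C\Lambda$, the theorem follows. ∎

## D Proof of Theorem 3.1

We use the following consequence of Theorem 1.4 of Diakonikolas et al. (2020). Take $m$ i.i.d. vectors with covariance at most $I$, and suppose that
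$$C\,\frac{d\ln(2d)+\ln(1/\delta')}{m}\le\eta\le c.$$
With probability at least $1-\delta'$, some subset of at least $(1-\eta)m$ vectors has covariance at most $CI$ and mean within $C\sqrt\eta$ of the true mean.

Algorithm 1 can query at most $(2+DL\sqrt{mnd}/\sigma)^d$ points, all fixed in advance. At each of them the client gradients are i.i.d. with covariance at most $(\sigma^2/n)I$. By a union bound, with probability at least $1-\delta$, such a subset exists at every query point.

For the analysis, replace the gradients outside the subset by the subset's mean, and count their owners as Byzantine. After division by $C\sigma/\sqrt n$, this is the setting of Appendix B with fraction $\bar\epsilon$. The bound $M$ is valid because $\|\nabla F\|\le LD$ on $\mathcal W$.

Rounding the query point changes $\nabla F$ by at most $\sigma/\sqrt{mn}$. Theorem B.2 therefore gives, at every step,
$$\|g^j-\nabla F(w^j)\|\le\mathcal E:=\frac{C\sigma\Delta}{\sqrt{n(1-2\bar\epsilon)}}.$$
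As in Yin et al. (2018), co-coercivity and the nonexpansiveness of projection give
$$\|w^{j+1}-w^*\|\le\Big(1-\frac\lambda{L+\lambda}\Big)\|w^j-w^*\|+\frac{\mathcal E}L.$$
Summing the geometric series leaves a remainder of at most $2\mathcal E/\lambda$. ∎

## E Proof of Theorem 3.3

Decrease $\epsilon$ by at most a factor of two so that $\epsilon m$ is an integer. Take $\rho_*$ from Lemma C.1 with $\ell=4B$ and $q=\ln(200BR)$, and put $\rho=\epsilon\rho_*/(4(1-\epsilon))$. Use Instance 1 of Section C.3, with $\beta$ chosen so that a client's rescaled sample average $X$ has law $P=P_{\rho,v}$. Let $Q=P_{-\rho_*,v}$.

Fix a round. Let $\bar\phi(x)$ be the mean honest message given $X=x$, which does not depend on $v$. Let $\mathcal C$ be the convex hull of the encoder's range.

**A reference message.** Choose a simplex in $\mathcal C$ with at least half the supremal volume, measured in the affine hull of $\mathcal C$. By Cramer's rule, all points of $\mathcal C$ have barycentric coordinates in $[-2,2]$. Let $\bar y$ be the centroid of the simplex.

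With probability $1/2$, let $Y=\bar\phi(X)$ with $X\sim\gamma$. Otherwise let $Y$ be a uniformly random vertex. Put $o=\mathbb EY$, and let $V$ be the span of $\mathcal C-o$. For every linear functional $a$ and every $y\in\mathcal C$,
$$|a(y-o)|\le8B\,\mathbb E|a(Y-o)|.\tag{8}$$

**Seminorms for the checks.** To a check $Ay\in K$ of width $b$, attach the seminorm
$$y\mapsto\sup\{\langle a,Ay\rangle:\ \mathbb E|\langle a,A(Y-o)\rangle|\le1\}$$
on $V$. By the argument for (6), $o+y$ passes the check when this seminorm of $y$ is at most $1/2$.

For a norm check, put $z=Ao-y_0$ and $h=1-\|z\|^2$. The point $o+y$ passes exactly when
$$2\langle z,Ay\rangle+\|Ay\|^2\le h.$$
Since $Y$ always passes and $Y-o$ is centered, we get $\mathbb E\|A(Y-o)\|^2\le h$ and $\mathbb E|\langle z,A(Y-o)\rangle|\le h$. If $h=0$, then $A$ vanishes on $V$ and the check can be ignored. Otherwise attach the two seminorms $|\langle z,Ay\rangle|/h$ and $\|Ay\|/\sqrt h$.

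Let $\|\cdot\|_\star$ be the maximum of these at most $2B$ seminorms. Then $o+y$ is valid whenever $y\in V$ and $\|y\|_\star\le1/3$. Since the validity set is bounded, $\|\cdot\|_\star$ is a norm on $V$.

By (8), $\|y-o\|_\star\le8B$ on $\mathcal C$. For each seminorm, taken modulo its kernel, the map $\Psi=(\bar\phi-o)/2$ therefore satisfies a case of Lemma C.1.

**The attack.** All Byzantine clients send
$$y_v=o+\frac{1-\epsilon}{\epsilon}\big(\mathbb E_\gamma\bar\phi-\mathbb E_P\bar\phi\big)+U,$$
where $U$ is uniform on $\{y\in V:\|y\|_\star\le1/10\}$. To check validity, put
$$r=\frac{1-\epsilon}\epsilon\big(\mathbb E_\gamma\bar\phi-\mathbb E_P\bar\phi\big)+\frac14\big(\mathbb E_\gamma\bar\phi-\mathbb E_Q\bar\phi\big).$$
The terms of degrees zero and one cancel, and the coefficient of $\Psi^{=k}(v)$ has absolute value at most $\rho_*^k$. So $\|r\|_\star\le1/100$, except with probability $2Be^{-q}$. In that case
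$$y_v=\tfrac12(o+2r+2U)+\tfrac14\mathbb E_Q\bar\phi+\tfrac14\bar y$$
is a convex combination of valid messages. In the exceptional case the Byzantine clients send $o$ instead.

**The server's view.** When $y_v$ is sent, the average of all messages is
$$\epsilon o+(1-\epsilon)\mathbb E_\gamma\bar\phi+\epsilon U+(1-\epsilon)\psi,$$
where $\psi$ is the sampling error of the honest average. Define an *ideal run* by using this expression with $\psi=0$ in every round. The ideal run is independent of $v$ and of the honest clients' data and coins.

For the encoders of the ideal run, Auerbach's lemma and (8) give $\mathbb E\|\psi\|_\star\le8B^2\sqrt{2/m}$. Shifting the uniform law on a ball of radius $\epsilon/10$ in $V$ by $(1-\epsilon)\psi$ changes it by at most $10B\|\psi\|_\star/\epsilon$ in total variation. Coupling round by round, the real and ideal runs differ with probability at most
$$2BRe^{-q}+\frac{120\,RB^3}{\epsilon\sqrt m}\le0.02.$$
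As in Section C.3, (7) now gives error at least $\sigma\rho\sqrt{d/n}/100$ with probability at least $0.9$, for some admissible $v$. Since $\rho\ge c\epsilon/(b^{1/4}\Lambda)$, the theorem follows. ∎
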